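\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf
$H_2$ Performance and Impulse Response Energy of Discrete-Time Linear Systems with Dynamics Determined by an $r$-wise Independent Process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper asks what remains of the $H_2$ theory for linear systems with independent and identically distributed (i.i.d.) coefficients when only every $r$ samples of the coefficients are independent.
We consider minimal systems that have square-integrable coefficients and are second-moment stable in the i.i.d.\ case.
If no product of possible state matrices has spectral radius above one, the $H_2$ norm approaches its i.i.d.\ value exponentially fast in $r$.
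Otherwise, for every $r$, some stationary mixing process makes it infinite.
In the latter case we determine what replaces the $H_2$ bound, provided that the state matrix is invertible, its log-determinant has all moments, and a critical case is excluded.
There is an integer $\sigma$, independent of $r$, such that the worst-case probability of an impulse response energy above $y$ has exact order $(\log y)^{-\lfloor r/(2\sigma)\rfloor}$.
Every positive integer occurs as $\sigma$, and a linear matrix inequality (LMI) bounds it from above.
\end{abstract}

\section{Introduction}

This paper examines how much independence is needed for $H_2$ control of discrete-time linear systems with random coefficients.
Hosoe, Okamoto and Hagiwara \cite{HOH} define the squared $H_2$ norm of such a system as the expected energy of its impulse response, and characterize it by LMIs when the underlying process $\xi$ is i.i.d.
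They point out that the same systems go by the name of systems with white parameters \cite{Koning}, and they motivate the i.i.d.\ model by measurements of communication delays.
Correlation tests on measured data, however, concern only a bounded number of samples at a time.
Suppose that $\xi$ passes all tests of order $r$ perfectly, that is, any $r$ of its samples are independent and have the nominal distribution.
We call such a process $r$-white, and ask what can then be said about the energy.

On the control side, second-moment stability under a general process is characterized in \cite{HH22} through conditional expectations given the whole past, which $r$-whiteness does not determine.
Probabilistic growth rates are compared with the joint spectral radius in \cite{Ogura} for i.i.d.\ switching and in \cite{Chitour} for Markov switching.
On the probability side, the scalar problem is well understood.
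A sum of $M$ bounded $r$-wise independent variables deviates from its mean by order $M$ with probability $O(M^{-\lfloor r/2\rfloor})$ \cite{SSS}, and $M$ such bits can all equal one with a probability of this order \cite{BGP,PYY}.
Stationary $r$-wise independent processes that behave very differently from i.i.d.\ ones are constructed in \cite{Flaminio,BP}, and random walks with $r$-wise independent steps are studied in \cite{BKR}.
We know of no sharp counterpart of the exponent $\lfloor r/2\rfloor$ for products of noncommuting matrices.

Our first result, for minimal systems that are second-moment stable in the i.i.d.\ case, is a dichotomy.
Either $r$-whiteness determines the $H_2$ norm up to an error exponentially small in $r$, or no finite $r$ keeps the norm finite.
The second alternative holds exactly when some periodic switching among the possible state matrices gives exponential growth.
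It thus covers the situations in which a stochastic model has most to offer over a worst-case one.

Our main result describes this alternative quantitatively, under an invertibility assumption and outside a critical case.
The worst-case tail of the energy has exact order $(\log y)^{-\lfloor r/(2\sigma)\rfloor}$, so that a single integer $\sigma$ governs all orders $r$.
In particular, almost sure finiteness of the energy is guaranteed exactly when $r\geq 2\sigma$, and a finite logarithmic moment exactly when $r\geq 4\sigma$.
Scalar systems have $\sigma=1$, while matrix systems realize every positive integer.
The proof has two main ingredients.
One attains the scalar bound of \cite{BGP,PYY} at all time scales at once.
The other joins long matrix products without losing either growth or exact whiteness.

Section~\ref{sc:sys} introduces the systems and constructs the white processes used later.
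Section~\ref{sc:h2} proves the dichotomy, and Section~\ref{sc:tail} the tail formula.
Section~\ref{sc:syn} draws a consequence for state-feedback synthesis.
Examples and concluding remarks follow in Sections~\ref{sc:exam} and \ref{sc:concl}.

The symbols ${\bf R}$, ${\bf C}$, ${\bf N}$ and ${\bf N}_0$ stand for the real numbers, complex numbers, positive integers and nonnegative integers.
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius.
Probability and expectation are $\Pr(\cdot)$ and $E[\cdot]$, and $E_\nu$ is the expectation under a distribution $\nu$.
The $L$-fold product of a distribution $\mu$ is $\mu^L$, and $1_{\{\cdot\}}$ is an indicator.
The letter $c$ denotes positive constants that may change from one occurrence to the next.

\section{Discrete-Time Linear Systems with Dynamics Determined by an $r$-White Process}
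\label{sc:sys}

\subsection{System Class}

Fix a Borel probability distribution $\mu$ on a set $\Xi\subset{\bf R}^Z$.
Elements of $\Xi$ are called letters, and finite sequences of letters are called words.

\begin{definition}
Let $r\in{\bf N}_0$.
A finite or infinite sequence of random letters is $r$-white if any $r$ or fewer of its terms are independent and have distribution $\mu$.
\end{definition}

Stationarity is not required, and $0$-whiteness is no constraint.
For a process $\xi=(\xi_k)_{k\in{\bf N}_0}$, the system $G$ is
\begin{align}
x_{k+1}&=A(\xi_k)x_k+B(\xi_k)w_k,\notag\\
z_k&=C(\xi_k)x_k+D(\xi_k)w_k,
\end{align}
where $x_k\in{\bf R}^n$ and the coefficients are Borel functions.
Our first assumption is the one made in \cite{HOH}.

\begin{assumption}
\label{as:sq}
All entries of $A$, $B$, $C$ and $D$ are square integrable with respect to $\mu$.
\end{assumption}

Put $\Phi_i^k:=A(\xi_{k-1})\cdots A(\xi_i)$ for $k>i$ and $\Phi_i^i:=I$.
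For a word $\eta=(\eta_1,\ldots,\eta_L)$, put $A_\eta:=A(\eta_L)\cdots A(\eta_1)$.
Let ${\cal A}\subset{\bf R}^{n\times n}$ be the support of the distribution of $A$ under $\mu$.
After a null set is removed from $\Xi$, all values of $A$ lie in ${\cal A}$.
Define
\begin{align}
\hat\rho:=\sup_{L\in{\bf N}}\ \sup_{A_1,\ldots,A_L\in{\cal A}}\rho(A_L\cdots A_1)^{1/L}\in[0,\infty].
\end{align}
For bounded ${\cal A}$ this is the joint spectral radius \cite{BW}, but we do not assume boundedness.

\subsection{Impulse Response Energy and $H_2$ Norm}

The impulse response is given by $H_0:=D(\xi_0)$ and $H_k:=C(\xi_k)\Phi_1^kB(\xi_0)$ for $k\in{\bf N}$.
Its energy is
\begin{align}
J:=\sum_{k=0}^\infty\|H_k\|_F^2\in[0,\infty].
\end{align}
We regard $E[J]^{1/2}$ as the $H_2$ norm under $\xi$.
The symbol $\|G\|_2$ is reserved for its value in the i.i.d.\ case, which is the norm of \cite{HOH}.
With expectations also taken in the i.i.d.\ case, define
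\begin{align}
W_{\rm c}&:=\sum_{k=1}^{n}E[\Phi_1^kB(\xi_0)B(\xi_0)^T(\Phi_1^k)^T],\notag\\
W_{\rm o}&:=\sum_{k=0}^{n-1}E[(\Phi_0^k)^TC(\xi_k)^TC(\xi_k)\Phi_0^k].\notag
\end{align}

\begin{assumption}
\label{as:min}
In the i.i.d.\ case, $G$ is second-moment stable, i.e., $E[\|\Phi_0^k\|^2]$ decays exponentially.
Moreover, $G$ is minimal, i.e., $W_{\rm c}>0$ and $W_{\rm o}>0$.
\end{assumption}

Minimality can be arranged by the usual removal of unreachable and unobservable states.
This leaves $J$ unchanged almost surely under every $1$-white process.

A function of a word is said to have degree at most $s$ if it is a finite sum of functions, each of which depends on at most $s$ letters and has all moments under the product distribution.
Let $Y$ be such a function with $E_{\mu^L}[Y]=0$, and let $\eta^1,\ldots,\eta^M$ be disjoint words of length $L$ in an $r$-white process.
Then
\begin{align}
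E\Big[\Big(\sum_{i=1}^MY(\eta^i)\Big)^{2m}\Big]\leq cM^m\quad\text{if } 2ms\leq r,
\label{eq:moment}
\end{align}
where $c$ depends only on $Y$, $\mu$ and $m$.
This is the standard moment argument \cite{SSS}.
The power has degree at most $r$, so its expectation equals that in the i.i.d.\ case, where every term containing an unrepeated index $i$ vanishes.

\subsection{Construction of $r$-White Processes}
\label{ssc:constr}

The following lemma produces long runs.
For a single length $M$, its order $M^{-m}$ is known \cite{BGP,PYY}.
We need one sequence that works for all lengths with the same constant.

\begin{lemma}
\label{lm:run}
For $m\in{\bf N}_0$ and $p\in(0,1)$, there is $c>0$ with the following property.
For each $M_0\in{\bf N}$, there are $N\geq M_0$ and $(2m+1)$-wise independent bits $b_1,\ldots,b_N$ with $\Pr(b_i=1)=p$ such that
\begin{align}
\frac1N\sum_{i=0}^{N-M}\Pr(b_{i+1}=\cdots=b_{i+M}=1)\geq cM^{-m}
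\label{eq:run}
\end{align}
for all $M=1,\ldots,M_0$.
\end{lemma}

\begin{proof}
For $m=0$, take $2M_0$ equal bits.
Let $m\geq1$, and fix an integer $q$ with $2/q\leq p\leq1-2/q$.

(Step 1)
Consider a string of $T=q^j$ bits chosen uniformly among those with $h$ ones, where
\begin{align}
1/q\leq h/T\leq1-1/q.
\label{eq:bulk}
\end{align}
The number $X$ of ones in its first $T/q$ places is hypergeometric, with range $\{0,\ldots,T/q\}$.
Its variance and the distances from its mean to both ends of the range have exact order $T$.
Hence its standardization $Y$ has extreme values $y_-<0<y_+$ of exact order $\sqrt T$.
By the normal approximation to the hypergeometric distribution, $Y$ tends to the standard normal distribution as $j\to\infty$, uniformly in $h$.

Place the masses $\delta\sqrt T|y_\pm|^{-2m-1}$ at $y_\pm$, where $\delta>0$.
The moment of order $2m+1$ of this two-point measure is zero, and its lower moments are $O(\delta)$.
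The matrix $(E[Y^{a+b}1_{\{|Y|\leq1\}}])_{a,b=0}^{2m+1}$ tends to a positive definite matrix.
For $j$ at least some $j_0$, there is therefore a polynomial $g$ of degree at most $2m+1$, with coefficients $O(\delta)$, such that $E[Y^ag(Y)1_{\{|Y|\leq1\}}]$ equals the $a$th moment of the two-point measure for $a=0,\ldots,2m+1$.
Fix $\delta$, independently of $j$ and $h$, so that $|g|\leq1$ on $[-1,1]$.

Multiply the distribution of $Y$ by $1-g(y)1_{\{|y|\leq1\}}$ and add the two masses.
This gives a modified distribution of $X$ with the same moments up to order $2m+1$, under which $\Pr(X=T/q)\geq cT^{-m}$.

(Step 2)
We define recursively a random string of length $T=q^j$ with a prescribed number $h$ of ones.
There is no choice for $j=0$.
For $j\geq1$, split the string into $q$ equal parts.
Draw the count $X$ of the first part from the modified distribution if $j\geq j_0$ and (\ref{eq:bulk}) holds, and from the hypergeometric distribution otherwise.
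Draw the other counts as if the remaining $h-X$ ones were placed uniformly.
Given the counts, fill the parts independently by the recursion.

By induction, any $2m+1$ bits have the same joint distribution as in the uniform string with $h$ ones.
Indeed, the induction hypothesis lets us replace the fillings of the parts by uniform ones.
Given $X$, the probability that $a\leq2m+1$ specified bits all equal one is then a polynomial in $X$ of degree at most $a$.
The modification preserves its expectation.

Finally, let $N$ be a large power of $q$, and draw the total count from the binomial distribution with parameters $N$ and $p$.
The resulting bits are $(2m+1)$-wise independent with mean $p$.

(Step 3)
By pairwise independence and Chebyshev's inequality, each part of length $q^j$ satisfies (\ref{eq:bulk}) with probability at least $1/2$ for all $j$ at least some $j_1\geq j_0$.
Its first $q^{j-1}$ bits then all equal one with probability at least $cq^{-jm}$.
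Given $M\leq M_0$, take the least $j\geq j_1$ with $q^{j-1}\geq2M$.
Then $q^j\leq cM$, and $q^j\leq N$ if $N$ is large enough.
At least $N/(2q)$ windows of length $M$ lie within these initial pieces, which gives (\ref{eq:run}).
\end{proof}

A {\it block law} of length $L$ is a distribution on $\Xi^L$ with a bounded density relative to $\mu^L$.
The next lemma hides a block law inside a process that is whiter than the law itself.

\begin{lemma}
\label{lm:plant}
Let $r,s\in{\bf N}$ and $m=\lfloor r/(2s)\rfloor$.
Let $\nu$ be an $(s-1)$-white block law of length $L$ with density at most $1/p$, where $p\in(0,1)$, and put $\nu':=(\mu^L-p\nu)/(1-p)$.
Given $(2m+1)$-wise independent bits $b_i$ of mean $p$, draw words independently, the $i$th from $\nu$ if $b_i=1$ and from $\nu'$ otherwise.
Then their concatenation is $r$-white.
\end{lemma}

\begin{proof}
Select $r$ or fewer positions.
Given the bits, their joint distribution is a product over the words.
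Both $\nu$ and $\nu'$ are $(s-1)$-white, so a word with fewer than $s$ selected positions contributes a power of $\mu$ regardless of its bit.
Since $r<(2m+2)s$, there are at most $2m+1$ other words.
Their bits are independent, and $p\nu+(1-p)\nu'=\mu^L$.
\end{proof}

We turn finite words into stationary processes by the following {\it renewal construction}.
For each $i\in{\bf N}_0$, suppose that an $r$-white random word of length $T_i$ is given, called a segment of type $i$, with $T_0=1$.
Let the weights $\pi_i\geq0$ sum to one, with $\pi_0>0$.
Concatenate independent segments whose types are i.i.d.\ with probabilities proportional to $\pi_i/T_i$.
The mean length is finite, so this regenerative process has a stationary version.
In that version, time $0$ falls in a segment of type $i$ with probability $\pi_i$, at a uniformly distributed position.
The process is $r$-white, because it is so conditionally on the types and locations of the segments.
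It is mixing by the renewal theorem, because the length distribution is aperiodic.

\section{$H_2$ Performance Analysis}
\label{sc:h2}

The following theorem determines when the value $\|G\|_2$ computed by the LMIs of \cite{HOH} is robust to a loss of full independence.

\begin{theorem}
\label{th:dich}
Suppose that $G$ satisfies Assumptions~\ref{as:sq} and \ref{as:min}.
\begin{enumerate}
\item If $\hat\rho>1$, then for every $r\in{\bf N}$ there is a stationary mixing $r$-white process with $E[J]=\infty$.
\item If $\hat\rho\leq1$, then there are $c,r_0>0$ such that, for all $r\geq r_0$, every $r$-white process satisfies
\begin{align}
\big|E[J]-\|G\|_2^2\big|\leq ce^{-r/c}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
1)
Take a product $\bar A$ of $L$ members of ${\cal A}$ with $\rho(\bar A)>1$.
Choose $\rho_1\in(1,\rho(\bar A))$ that is not the modulus of an eigenvalue.
Apply the Lyapunov inequality separately to the spectral parts outside and inside the circle of radius $\rho_1$.
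This gives a symmetric $P$ with a positive eigenvalue such that $\bar A^TP\bar A>\rho_1^2P$.

By the definition of the support, the event $A_\eta^TPA_\eta>\rho_1^2P$ has positive probability under $\mu^L$.
Let $\nu$ be $\mu^L$ conditioned on this event.
By following a vector with $x^TPx>0$, we see that the product $\Psi_M$ of the matrices of $M$ words drawn from $\nu$ satisfies
\begin{align}
\|\Psi_M\|\geq c\rho_1^M.
\label{eq:cone}
\end{align}

Put $m=\lfloor r/2\rfloor$.
By Lemma~\ref{lm:run}, there are $M$ bits that are $(2m+1)$-wise independent and all equal one with probability at least $cM^{-m}$.
Lemma~\ref{lm:plant} with $s=1$ turns them into a segment of type $M$.
Use the renewal construction with $\pi_M$ proportional to $(M+1)^{-2}$.

For $i,j\in\{1,\ldots,n\}$, consider the event that the process starts with $i$ segments of type $0$, continues with one of type $M$ whose bits all equal one, and then has $j$ segments of type $0$.
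Its probability is at least $cM^{-m-3}$.
On this event, bound $J$ below by the term at the last of these times.
Summing over $i$ and $j$ gives
\begin{align}
n^2E[J]&\geq cM^{-m-3}E[{\rm tr}(W_{\rm o}\Psi_MW_{\rm c}\Psi_M^T)]\notag\\
&\geq cM^{-m-3}\rho_1^{2M}.\notag
\end{align}
Since $M$ is arbitrary, $E[J]=\infty$.

2)
Bring ${\cal A}$ over ${\bf C}$ into block triangular form with irreducible diagonal blocks $A^{(j)}$, where zero blocks of size one are allowed.
Since $\hat\rho\leq1$, the trace is bounded on the semigroup generated by each diagonal family.
By Burnside's theorem, a nonzero such semigroup contains a basis of the full matrix algebra.
Taking traces against this basis shows that the semigroup is bounded.
Hence there are vector norms whose induced norms $\|\cdot\|_{(j)}$ are at most one on the respective families.

Put $Y_j(\eta):=\|A^{(j)}_\eta\|_{(j)}^2\in[0,1]$.
By second-moment stability, there is $L$ with $E_{\mu^L}[Y_j]\leq1/4$ for all $j$.
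Consider $M$ consecutive words of length $L$ in a $(tL)$-white sequence, with $t\geq8n+8$.
Keeping only $\min(M,t)$ factors gives $E[\prod_iY_j(\eta^i)]\leq4^{-\min(M,t)}$.
Also, the product is at most $2^{-M}$ unless the average of its factors exceeds $1/2$.
Hence (\ref{eq:moment}) with $m=4n+4$ bounds the same expectation by $cM^{-4n-4}$.
The geometric mean of the two bounds gives
\begin{align}
E\Big[\prod_{i=1}^MY_j(\eta^i)\Big]\leq c\,2^{-\min(M,t)}M^{-2n-2},
\label{eq:diag}
\end{align}
with $c$ independent of $t$ and $M$.

Expand $H_k$ according to the triangular form.
There are at most $(k+1)^n$ terms.
Each has at most $n+1$ factors that are blocks of $B$, blocks of $C$ or off-diagonal blocks of $A$.
These factors occur at distinct times, so they are independent for $r\geq n+1$, and they are square integrable.
Each term also contains an uninterrupted product of at least $(k-n)/n$ diagonal factors.

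Conditionally on the letters of the former factors, the remaining letters are $(r-n-1)$-white.
Thus (\ref{eq:diag}) applies with $M=\lfloor(k-n)/(nL)\rfloor$ and $t=\lfloor(r-n-1)/L\rfloor$.
For large $r$ and all $k\geq r$, we obtain
\begin{align}
E[\|H_k\|_F^2]\leq c\,2^{-r/(nL)}k^{-2}.\notag
\end{align}
This holds for the i.i.d.\ process as well.
For $k<r$, the matrix $H_k$ involves at most $r$ letters, so $E[\|H_k\|_F^2]$ has its i.i.d.\ value.
Summation over $k$ proves the assertion.
\end{proof}

\section{Tail Analysis of the Energy}
\label{sc:tail}

In the i.i.d.\ case, the $H_2$ norm yields the guarantee $\Pr(J>y)\leq\|G\|_2^2/y$.
This section finds the guarantee that takes its place for $r$-white processes when $\hat\rho>1$.

\subsection{Whiteness Index}

Throughout the section, we use Assumption~\ref{as:sq} and the following assumption.

\begin{assumption}
\label{as:inv}
Under $\mu$, the matrix $A$ is almost surely invertible, and $\log|\det A|$ has moments of all orders.
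\end{assumption}

Remove the letters with singular $A$, and put $\kappa:=\log\max(\|A\|,\|A^{-1}\|)\geq0$.
This function has all moments, because $\|A^{-1}\|\leq\|A\|^{n-1}/|\det A|$.
For a word $\eta$, let $\kappa(\eta)$ be the sum over its letters.

Given a block law $\nu$, let $\xi$ be a concatenation of independent words drawn from $\nu$.
By the Furstenberg--Kesten theorem \cite{BL}, $k^{-1}\log\|\Phi_0^k\|$ converges almost surely and in the mean to a constant, which we denote by $\chi(\nu)$.

\begin{definition}
For $s\in{\bf N}_0$, let $\chi_s$ be the supremum of $\chi(\nu)$ over all $s$-white block laws of all lengths.
The whiteness index $\sigma$ is the least $s$ with $\chi_s<0$.
\end{definition}

The sequence $\chi_s$ is nonincreasing.
If $\hat\rho>1$, then $\chi_0>0$ by (\ref{eq:cone}), and so $\sigma\geq1$.
Second-moment stability provides $P>0$ and $\lambda<1$ as in the next theorem \cite[Theorem~1]{HOH}, so that $\sigma$ is finite.

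\begin{theorem}
\label{th:lyap}
Suppose that Assumptions~\ref{as:sq} and \ref{as:inv} hold.
If $P>0$ and $\lambda>0$ satisfy $E_\mu[A^TPA]\leq\lambda^2P$, then
\begin{align}
\chi_s\leq\log\lambda+\frac{\log n}{2s}\quad(\forall s\in{\bf N}).
\end{align}
\end{theorem}

\begin{proof}
Change coordinates so that $P=I$.
A concatenation of independent $s$-white words is $s$-white, and hence $E[\|\Phi_k^{k+s}\|_F^2]\leq n\lambda^{2s}$ for all $k$.
Jensen's inequality and submultiplicativity give the bound.
\end{proof}

\subsection{Concatenation of Words}

The number $\chi_s$ is defined through a special class of processes.
To control all processes by it, we must show that growth over one long word can be sustained over independent repetitions.
The words inserted between the repetitions have to align the state with an expanding direction while remaining exactly white.

Let ${\cal A}^\times$ be the set of invertible members of ${\cal A}$, and let ${\cal G}$ be the group that it generates.
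Among the chains
\begin{align}
V:\quad\{0\}=V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_d={\bf C}^n\notag
\end{align}
of subspaces with finite ${\cal G}$-orbits, choose one, $V^\circ$, with $d$ maximal.
Let ${\cal V}$ be its orbit, which is finite.
For $V\in{\cal V}$, give $Q_j(V):=V_j/V_{j-1}$ the quotient inner product.
Each $g\in{\cal G}$ induces a map $Q_j(V)\to Q_j(gV)$ whose singular values lie between $\|g^{-1}\|^{-1}$ and $\|g\|$.
Denote its norm by $\|g\|_{V,j}$.

Each member of ${\cal A}^\times$ permutes ${\cal V}$.
This permutation is locally constant on ${\cal A}^\times$, so every permutation that occurs has positive probability.
Under i.i.d.\ letters, $V\mapsto A(\xi_k)V$ is thus an irreducible doubly stochastic Markov chain.
Let $\tau$ be its period and ${\cal V}_0$ the cyclic class of $V^\circ$.
A word $\eta$ with length in $\tau{\bf N}$ permutes ${\cal V}_0$, and we put
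\begin{align}
f_j(\eta):=\max_{V\in{\cal V}_0}\log\|A_\eta\|_{V,j}.
\end{align}
Note that $|f_j(\eta)|\leq\kappa(\eta)$.

For such words $\eta^1,\ldots,\eta^M$, use orthonormal bases adapted to $V^\circ$ and to its successive images.
Each $A_{\eta^i}$ becomes block triangular.
Their product is a sum of at most $(M+2)^n$ terms, each with fewer than $n$ off-diagonal factors.
An off-diagonal factor has norm at most $e^{\kappa(\eta^i)}\leq e^{f_j(\eta^i)+2\kappa(\eta^i)}$ for every $j$.
Therefore
\begin{align}
&\log\|A_{\eta^M}\cdots A_{\eta^1}\|\leq\max_{I_1,\ldots,I_d}\sum_{j=1}^d\sum_{i\in I_j}f_j(\eta^i)\notag\\
&\qquad\qquad+n\log(M+2)+2n\max_{i\leq M}\kappa(\eta^i),
\label{eq:tri}
\end{align}
where $I_1,\ldots,I_d$ are possibly empty intervals partitioning $\{1,\ldots,M\}$.

We first steer the chain of subspaces by a white word.
Related constructions for sums modulo an integer appear in \cite{BKR}, and the correction of approximate to exact independence is in the spirit of \cite{AGM}.

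\begin{lemma}
\label{lm:conn}
Let $t\in{\bf N}$.
For all large $l\in\tau{\bf N}$ and all $V,V'\in{\cal V}_0$, there is a $t$-white block law $\nu_{V,V'}$ of length $l$, with density at most $2|{\cal V}_0|$, that is concentrated on $S:=\{\alpha:A_\alpha V=V'\}$.
\end{lemma}

\begin{proof}
Replace each letter by the permutation that it induces.
It suffices to treat this finite alphabet, because the letters can afterwards be drawn independently given their permutations.

Under $\mu^l$, fix the letters at $2t$ or fewer positions.
There remains a free interval of length at least $l/(2t+1)-1$.
Over this interval, the Markov chain becomes uniform on a cyclic class up to an error $O(e^{-cl})$.
All later letters map cyclic classes bijectively.
The conditional probability of $S$ is thus $|{\cal V}_0|^{-1}+O(e^{-cl})$.
Let $\mu_S$ be $\mu^l$ conditioned on $S$.
By Bayes' rule, any $2t$ letters have under $\mu_S$ a distribution within $O(e^{-cl})$ of the product distribution.

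Let $\phi_0=1,\phi_1,\phi_2,\ldots$ be a product basis, orthonormal under $\mu^l$, of the functions of degree at most $t$.
It consists of $O(l^t)$ uniformly bounded functions, each depending on at most $t$ letters.
Its Gram matrix under $\mu_S$ differs from $I$ by $O(e^{-cl})$ in each entry.
For large $l$, there is therefore a combination $g$ of the $\phi_i$ with $E_{\mu_S}[g\phi_i]=1_{\{i=0\}}$ for all $i$, and $g\to1$ uniformly as $l\to\infty$.
Take $\nu_{V,V'}:=g\mu_S$.
\end{proof}

Within a quotient $Q_j(V)$, no steering is needed.
The proof of this fact adapts Furstenberg's argument on subspaces of least dimension that carry mass (see \cite{BL}).
It also uses Borel's fixed point theorem: a connected solvable complex linear algebraic group acting on a nonempty projective variety has a fixed point \cite[Theorem~10.4]{Borel}.

\begin{lemma}
\label{lm:nonconc}
Let $\varepsilon>0$.
For all large $l$, there is $\delta\in(0,1]$ such that a word $\alpha$ drawn from $\mu^l$ satisfies
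\begin{align}
\Pr(A_\alpha V=V',\ |\langle v,A_\alpha x\rangle|\leq\delta)<\varepsilon
\end{align}
for all $j$, all $V,V'\in{\cal V}$, and all unit vectors $x\in Q_j(V)$ and $v\in Q_j(V')$.
\end{lemma}

\begin{proof}
By compactness of the unit spheres and Fatou's lemma, it suffices to prove the inequality with $\delta=0$.
Fix $j$.
For $0\leq e<\dim Q_j(V^\circ)$, let ${\cal H}_e$ be the disjoint union, over $V\in{\cal V}$, of the Grassmannians of $e$-dimensional subspaces of $Q_j(V)$.
Put
\begin{align}
a_e(l):=\sup_{x\neq0,\ U\in{\cal H}_e}\Pr(A_\alpha x\in U),\notag
\end{align}
where membership includes agreement of the underlying chains.
Conditioning on the last letter shows that $a_e(l)$ is nonincreasing in $l$.
We must show that its limit is zero.
Suppose otherwise, and take the least $e$ with a limit $a>0$.
Then $e\geq1$.

(Step 1)
Fix $i\in{\bf N}$, and let $\beta$ be drawn from $\mu^i$ independently of $\alpha$.
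Choose $x_l$ and $U_l$ with $\Pr(A_\beta A_\alpha x_l\in U_l)\to a$ as $l\to\infty$.
Put $p_l(U):=\Pr(A_\alpha x_l\in U)$.
We have $p_l\leq a_e(l)\to a$ and $E[p_l(A_\beta^{-1}U_l)]\to a$.
Hence $p_l(A_\beta^{-1}U_l)\geq a/2$ with probability tending to one.

Two distinct members of ${\cal H}_e$ both contain $A_\alpha x_l$ with probability at most $a_{e-1}(l)$, which tends to zero.
By Bonferroni's inequality, at most $K:=\lceil4/a\rceil$ members satisfy $p_l\geq a/2$ for large $l$.
Pass to a subsequence along which these members converge and $U_l$ converges to some $U$.
Then $A_\beta^{-1}U$ lies almost surely in a set of at most $K$ points.
By continuity and the definition of the support, the set
\begin{align}
O_i(U):=\{(A_i\cdots A_1)^{-1}U:A_1,\ldots,A_i\in{\cal A}^\times\}\notag
\end{align}
has at most $K$ elements.

(Step 2)
The sets $\{U\in{\cal H}_e:|O_i(U)|\leq K\}$ are Zariski closed, decreasing in $i$, and nonempty by Step~1.
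Their intersection ${\cal Y}$ is therefore a nonempty projective variety.
Fix $g\in{\cal A}^\times$.
Since $O_i(g^{-1}U)\subset O_{i+1}(U)$, we have $g^{-1}{\cal Y}\subset{\cal Y}$.

Take a power of $g^{-1}$ that fixes every chain in ${\cal V}$.
The Zariski closure of its positive powers in the general linear group is a commutative algebraic group preserving ${\cal Y}$.
Borel's theorem, applied to the identity component, gives $U\in{\cal Y}$ and $h\in{\bf N}$ with $g^hU=U$.
Consequently, $O_i(U)\subset O_{i+h}(U)$ for all $i$, and $\bigcup_iO_i(U)$ has at most $Kh$ elements.

This finite set is mapped into itself by the inverses of the generators, so it is ${\cal G}$-invariant.
If $U\subset Q_j(V)$, the preimage of $U$ in $V_j$ thus has a finite orbit and lies strictly between $V_{j-1}$ and $V_j$.
This contradicts the maximality of $d$.
\end{proof}

A block law is said to have {\it free ends} if its first $n$ letters have distribution $\mu^n$, and so do its last $n$ letters.

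\begin{lemma}
\label{lm:glue}
Let $s\in{\bf N}_0$ and $K,\varepsilon>0$.
For all large $L\in\tau{\bf N}$, the following holds.
For every $j$ and every $s$-white block law $\nu$ of length $L$ with $E_\nu[\kappa]\leq KL$, there is an $s$-white block law $\nu^*$ with free ends such that
\begin{align}
\chi(\nu^*)\geq E_\nu[f_j]/L-\varepsilon.
\end{align}
\end{lemma}

\begin{proof}
Fix $l\geq n$ in $\tau{\bf N}$ and $\delta$ such that Lemma~\ref{lm:conn} holds with $t=\max(s,n)$, and Lemma~\ref{lm:nonconc} holds with $\varepsilon/(8K|{\cal V}_0|)$ in place of $\varepsilon$.
Draw $\eta$ from $\nu$, and let $V$ be the first chain, in a fixed ordering of ${\cal V}_0$, that attains $f_j(\eta)$.
Given $\eta$, independently draw $\alpha$ from $\nu_{V^\circ,V}$ and $\beta$ from $\nu_{A_\eta V,V^\circ}$.
Let $\nu^*$ be the distribution of the word $(\alpha,\eta,\beta)$.
Its density is bounded.
Since $(\alpha,\beta)$ is $t$-white given $\eta$, the law $\nu^*$ is $s$-white and has free ends.

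The matrix $A_\beta A_\eta A_\alpha$ fixes $V^\circ$, and so acts on $Q_j(V^\circ)$.
Let $x$ be a unit vector there, and let $v$ be a leading right singular vector of $A_\eta$ on $Q_j(V)$.
Then
\begin{align}
\|A_\eta A_\alpha x\|\geq e^{f_j(\eta)}|\langle v,A_\alpha x\rangle|.\notag
\end{align}
Given $\eta$, the last factor exceeds $\delta$ except with probability at most $\varepsilon/(4K)$.
In all cases, $\log\|A_\eta A_\alpha x\|\geq f_j(\eta)-2\kappa(\eta)-\kappa(\alpha)$.
It follows that
\begin{align}
E[\log\|A_\beta A_\eta A_\alpha x\|]\geq{}&E_\nu[f_j]-\varepsilon L/2\notag\\
&+\log\delta-2lE_\mu[\kappa].\notag
\end{align}
This bound is uniform in $x$, so it can be added over independent words drawn from $\nu^*$.
Hence $(L+2l)\chi(\nu^*)$ is at least its right-hand side.
The assertion follows because $|E_\nu[f_j]|\leq KL$, while $l$ and $\delta$ do not depend on $L$.
\end{proof}

\subsection{Exact Order of the Worst-Case Tail}

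We call $G$ {\it critical} if $\chi_{\sigma-1}=0$.
Replacing $A$ by $aA$ with $a>0$ adds $\log a$ to every $\chi_s$.
Thus at most countably many scalar multiples of a given $A$ are critical.
The main result of the paper is the following.

\begin{theorem}
\label{th:main}
Suppose that $G$ satisfies Assumptions~\ref{as:sq}--\ref{as:inv}, has $\hat\rho>1$, and is not critical.
Let $r\in{\bf N}$ and $m=\lfloor r/(2\sigma)\rfloor$.
Then there are $c_1,c_2>0$ and $y_0>1$ with the following properties.
\begin{enumerate}
\item Every $r$-white process satisfies
\begin{align}
\Pr(J>y)\leq c_1(\log y)^{-m}\quad(\forall y\geq y_0).
\label{eq:upper}
\end{align}
\item For every function $\omega:[y_0,\infty)\to[0,1]$ tending to zero at infinity, some stationary mixing $r$-white process satisfies
\begin{align}
\hspace{-4mm}\Pr(J>y)\geq c_2\,\omega(y)(\log y)^{-m}\quad(\forall y\geq y_0).
\label{eq:lower}
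\end{align}
\end{enumerate}
Under Assumptions~\ref{as:sq} and \ref{as:inv} alone, assertion 1 holds with $m=\lfloor r/(2s)\rfloor$ for any $s\in{\bf N}$ such that $\chi_s<0$.
\end{theorem}

\begin{proof}
1)
Let $s\geq1$, $\chi_s<0$ and $m=\lfloor r/(2s)\rfloor$.
We may assume $m\geq1$.

(Step 1)
We bound each $f_j$ by a function of degree at most $s$ with negative mean.
Every $s$-white block law of length $L$ has $E_\nu[\kappa]=LE_\mu[\kappa]$.
By Lemma~\ref{lm:glue}, $E_\nu[f_j]\leq L\chi_s/2$ for all such laws and all $j$, once $L\in\tau{\bf N}$ is large.
Fix such an $L$ with $L\chi_s/2\leq-22n-3$.

Choose $R$ so large that
\begin{align}
\psi(\eta):=L\sum_{i=1}^L\kappa(\eta_i)1_{\{\kappa(\eta_i)>R\}}\notag
\end{align}
has mean at most one under $\mu^L$.
The functions $f_j$ are uniformly continuous in the $L$ matrices as long as each has $\kappa\leq R$.
We can therefore partition $\{\kappa\leq R\}$ into finitely many cells so that every $f_j$ varies by at most one on each product of cells.
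Add $\{\kappa>R\}$ as a last cell, and discard the cells of measure zero.

Set $\bar f_j=0$ if some letter lies in the last cell.
On each other product of cells, let $\bar f_j$ equal one fixed value taken there by $f_j$.
Then $|f_j-\bar f_j|\leq1+\psi$.

Every $s$-white distribution of the cells lifts to an $s$-white block law, by drawing the letters independently within their cells.
Hence $E[\bar f_j]\leq-22n-1$ for all such distributions.
Maximizing this expectation is a finite linear program, whose constraints fix the marginals on at most $s$ positions.
By duality, $\bar f_j$ has a bounded majorant of degree at most $s$ with mean $-22n-1$ under $\mu^L$.
Thus
\begin{align}
f_j\leq-22n+Y_j+\psi,
\label{eq:cert}
\end{align}
where $Y_j$ is bounded, has degree at most $s$, and has mean zero under $\mu^L$.

(Step 2)
Let $\xi$ be $r$-white, and cut $\xi_1,\xi_2,\ldots$ into words $\eta^1,\eta^2,\ldots$ of length $L$.
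For $N\in{\bf N}$, let $\Omega_N$ be the event that
\begin{align}
&\max_j\max_{t\leq N}\Big|\sum_{i=1}^tY_j(\eta^i)\Big|\leq N,\notag\\
&\sum_{i=1}^N\psi(\eta^i)\leq2N,\qquad\max_{i\leq N}\kappa(\eta^i)\leq N,\notag
\end{align}
and that $\|B(\xi_0)\|_F$, $\|D(\xi_0)\|_F$ and $\|C(\xi_k)\|$ for $k\leq NL$ are all at most $e^N$.

This event fails with probability at most $cN^{-m}$.
For the first condition, boundedness of $Y_j$ reduces the maximum over $t$ to a bounded number of equally spaced values of $t$, with threshold $N/2$.
Then (\ref{eq:moment}) and Markov's inequality apply.
They also apply to the second condition, since $\psi$ has degree at most one.
The remaining conditions follow by union bounds from the moments of $\kappa$ and Assumption~\ref{as:sq}.

Let $1\leq k\leq NL$ and $M=\lfloor(k-1)/L\rfloor$.
The product $\Phi_1^k$ consists of $M$ complete words and a part of the next one.
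On $\Omega_N$, (\ref{eq:tri}) and (\ref{eq:cert}) give
\begin{align}
\log\|H_k\|_F&\leq-22nM+(5n+5)N\notag\\
&\leq-22nM+10nN.\notag
\end{align}
The right-hand side is at most $-2M$ when $M\geq N/2$.
On $\bigcap_{i\geq0}\Omega_{2^iN}$, we therefore have
\begin{align}
J\leq(NL+1)e^{20nN}+L\sum_{M\geq N}e^{-4M}\leq e^{cN}.\notag
\end{align}
Since $m\geq1$, this intersection fails with probability at most $cN^{-m}$.
All constants are independent of the process, and (\ref{eq:upper}) follows.

2)
(Step 1)
Since $\chi_{\sigma-1}>0$, some $(\sigma-1)$-white block law $\nu_0$ has $\chi(\nu_0)>0$.
Consider a product of copies of $\nu_0$ whose total length $L'$ lies in $\tau{\bf N}$.
By (\ref{eq:tri}) and the strong law of large numbers, it satisfies $\max_jE[f_j]\geq L'\chi(\nu_0)$.
The ratio $E[\kappa]/L'$ is finite and independent of the number of copies.
Lemma~\ref{lm:glue} thus gives a $(\sigma-1)$-white block law $\nu$ with free ends and $\chi(\nu)>0$.
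Let $L$ be its length.

(Step 2)
Take $M+2$ independent words from $\nu$, and let $\Psi_M$ be the matrix product over the middle $M$ words.
For some $a>0$, we have $\|\Psi_M\|\geq e^{aM}$ with probability tending to one.

Let ${\cal R}$ be the matrix mapping the inputs at the last $n$ positions of the first word to the state just after that word.
Let ${\cal O}$ map the state just before the last word to the free outputs at its first $n$ positions.
The matrices ${\cal R}$, $\Psi_M$ and ${\cal O}$ are independent.
Since the ends are free, $E[{\cal R}{\cal R}^T]=W_{\rm c}$ and $E[{\cal O}^T{\cal O}]=W_{\rm o}$.
Hence $E[\|{\cal O}X{\cal R}\|_F^2]>0$ for every matrix $X\neq0$.
By compactness of $\{\|X\|=1\}$ and Fatou's lemma, there is $\delta>0$ with
\begin{align}
\Pr(\|{\cal O}X{\cal R}\|_F>\delta\|X\|)>\delta\quad(\forall X\neq0).\notag
\end{align}

For large $M$, with probability at least $\delta/2$, one of the $n$ input positions therefore produces an output energy of at least $\delta^2e^{2aM}/n>e^{aM}$.
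If the impulse is applied at a uniformly chosen position of the first word, the energy within the $M+2$ words exceeds $e^{aM}$ with probability at least $\delta/(2L)$.

(Step 3)
Obtain a segment of type $i\geq1$ by applying Lemma~\ref{lm:plant}, with $s=\sigma$, to $\nu$ and to the bits of Lemma~\ref{lm:run} with $M_0=i$.
Use the renewal construction, and put $M(y):=\lceil a^{-1}\log y\rceil$.
If time $0$ falls in a segment of type $i\geq M(y)+2$, then (\ref{eq:run}) bounds from below the probability that its word and the next $M(y)+1$ words all have bit one.
By Step~2,
\begin{align}
\Pr(J>y)\geq c(\log y)^{-m}\sum_{i\geq M(y)+2}\pi_i\quad(\forall y\geq y_0),\notag
\end{align}
where $c$ and $y_0$ do not depend on the weights.

Put $\omega_i:=\sup\{\omega(y):M(y)+2\geq i\}$, which is nonincreasing and tends to zero.
Choose $\pi_i=(\omega_i-\omega_{i+1})/2$ for $i\geq1$, and give the remaining weight to $\pi_0$.
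The last sum is then at least $\omega(y)/2$, which proves (\ref{eq:lower}).
\end{proof}

The constant $c_2$ does not depend on $\omega$, and we may take for $\omega$ the indicator of a bounded interval.
Hence
\begin{align}
\frac{c_2}{(\log y)^{m}}\leq\sup_\xi\Pr(J>y)\leq\frac{c_1}{(\log y)^{m}}\quad(\forall y\geq y_0),
\end{align}
whether the supremum runs over all $r$-white processes or only over the stationary mixing ones.
Since (\ref{eq:lower}) holds for all $y$ with one process, it also settles the boundary exponent in the following corollary.

\begin{corollary}
Suppose that $G$ satisfies Assumptions~\ref{as:sq}--\ref{as:inv}, has $\hat\rho>1$, and is not critical.
\begin{enumerate}
\item The energy $J$ is almost surely finite for all stationary $r$-white processes if and only if $r\geq2\sigma$.
\item For $\theta>0$, $E[(\log(1+J))^\theta]$ is finite for all stationary mixing $r$-white processes if and only if $\theta<\lfloor r/(2\sigma)\rfloor$.
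For $\theta=1$, this condition reads $r\geq4\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from (\ref{eq:upper}) in both cases.
If $r<2\sigma$, apply Lemma~\ref{lm:plant} to the law $\nu$ of the preceding proof and an infinite sequence of equal bits.
Shift the result by a time uniform on $\{0,\ldots,L-1\}$.
This process is stationary and $r$-white, and it has $\Pr(J>e^{aM})\geq p\delta/(2L)$ for all large $M$.
Hence $\Pr(J=\infty)>0$.

If $\theta\geq m$, use (\ref{eq:lower}) with $\omega(y)=1/\log\log y$ for large $y$.
The moment is infinite because $\int^\infty t^{\theta-1-m}(\log t)^{-1}dt$ diverges.
\end{proof}

\section{State-Feedback Controller Synthesis}
\label{sc:syn}

Consider the generalized plant of \cite{HOH}, whose coefficients are square integrable, under the feedback $u_k=Fx_k$.
The closed-loop state matrix is $A=A_{\rm o}+B_{{\rm o}u}F$.
Constant matrices $\widetilde A_{\rm o}$ and $\widetilde B_{{\rm o}u}$ are constructed in \cite[Section~IV]{HOH} such that, for all $F$ and $P>0$,
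\begin{align}
E_\mu[A^TPA]=(\widetilde A_{\rm o}+\widetilde B_{{\rm o}u}F)^T(P\otimes I)(\widetilde A_{\rm o}+\widetilde B_{{\rm o}u}F).\notag
\end{align}
They give a sufficient LMI condition for a prescribed tail guarantee.

\begin{theorem}
Let $s\in{\bf N}$, and suppose that $X>0$ and $Y$ satisfy
\begin{align}
\begin{bmatrix}
n^{-1/s}X&(\widetilde A_{\rm o}X+\widetilde B_{{\rm o}u}Y)^T\\
\widetilde A_{\rm o}X+\widetilde B_{{\rm o}u}Y&X\otimes I
\end{bmatrix}>0.
\label{eq:lmi}
\end{align}
If the closed-loop system with $F=YX^{-1}$ satisfies Assumption~\ref{as:inv}, then $\sigma\leq s$, and (\ref{eq:upper}) holds with $m=\lfloor r/(2s)\rfloor$ for every $r$-white process.
\end{theorem}

\begin{proof}
With $P=X^{-1}$, a Schur complement gives $E_\mu[A^TPA]<n^{-1/s}P$.
Theorem~\ref{th:lyap} yields $\chi_s<0$, and the last statement of Theorem~\ref{th:main} applies.
\end{proof}

The condition (\ref{eq:lmi}) uses the same variables as the $H_2$ synthesis LMIs of \cite{HOH}, and can be imposed together with them.

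\section{Examples}
\label{sc:exam}

\subsection{Systems with Any Prescribed Index}

Fix $s\in{\bf N}$, and let $\mu$ be uniform on $\{0,1\}$.
Let $S$ exchange the two coordinates of ${\bf R}^2$, and put $\Delta={\rm diag}(e^{1/2},e^{-1/2})$.
Let $\Pi$ be the block cyclic shift on $({\bf R}^2)^s$ whose $s$ nonzero blocks are $I,\ldots,I,\Delta$.
Consider
\begin{align}
A(\xi_k)=e^{-3/(8s)}\,\Pi\,(I_s\otimes S^{\xi_k}),\quad B=C=I,\quad D=0.\notag
\end{align}
The norm of each coordinate vector is multiplied every $s$ steps by $e^{-3/8+\epsilon_i/2}$.
The sign $\epsilon_i=\pm1$ changes exactly when the corresponding $s$ letters have odd parity.

In the i.i.d.\ case the signs are independent and uniform, and $e^{-3/4}\cosh1<1$ gives second-moment stability.
The all-zero word shows $\hat\rho>1$.
The uniform law on words of length $s$ and even parity is $(s-1)$-white and keeps one sign sequence at $+1$.
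Hence $\chi_{s-1}\geq1/(8s)$.

On the other hand, $\epsilon_{i-1}+\epsilon_i=0$ at each odd parity, so $|\sum_i\epsilon_i|$ is at most one plus the number of even parities.
Under an $s$-white block law, even parities have frequency $1/2$.
Hence $\chi_s\leq(-3/8+1/4)/s<0$.
Theorem~\ref{th:main} therefore applies with $\sigma=s$.

\subsection{An Integrator with Packet Losses}

Let $x_{k+1}=(1-\xi_k/2)x_k+w_k$ and $z_k=x_k$, where $\xi_k\in\{0,1\}$ and both values have positive probability.
Here $\hat\rho=1$, and the least order of whiteness that guarantees a finite $H_2$ norm is four.
For $r=4$, (\ref{eq:moment}) applied to the number of delivered packets gives $E[H_k^2]\leq ck^{-2}$.
For $r=3$, let the bits of Lemma~\ref{lm:run} with $m=1$ indicate losses.
The renewal construction then gives a stationary mixing process in which the first $k$ packets are all lost with probability at least $c/(k\log k)$ for large $k$.
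Hence $E[J]=\infty$.

\subsection{The Plant of \cite{HOH}}

The third-order plant in \cite[Section~V]{HOH} depends polynomially on a Gaussian parameter $\xi_{1k}$ and a uniform parameter $\xi_{2k}$, which we take to be independent of each other.
For every gain $F$, the closed-loop system is minimal, and the trace of its state matrix contains the unbounded term $\xi_{1k}\xi_{2k}$.
Thus $\hat\rho=\infty$.
By Theorem~\ref{th:dich}, no finite order of whiteness guarantees a finite $H_2$ norm for any stabilizing gain, including the $H_2$ optimal one.

For the gain $F=[2.1622,\,0.4018,\,-2.0782]$, the determinant of $A$ is a polynomial in which $\xi_{1k}^3$ has coefficient $1.9622$.
A nonzero polynomial of a nondegenerate log-concave random vector has modulus below $\varepsilon$ with probability $O(\varepsilon^c)$ \cite{CW}, so Assumption~\ref{as:inv} holds.
The decay rate reported in \cite{HOH} for this gain is $0.8385$.
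Taking that numerical value as given, we may use $\lambda=0.85$ in Theorem~\ref{th:lyap}.
Since $3\cdot0.85^8<1$, we obtain $\chi_4<0$.
The energy is therefore almost surely finite under every $8$-white process, and $E[\log(1+J)]$ is finite under every $16$-white process.

\section{Conclusions}
\label{sc:concl}

For minimal systems that are second-moment stable in the i.i.d.\ case, whiteness of some finite order guarantees a finite $H_2$ norm exactly when $\hat\rho\leq1$.
When $\hat\rho>1$, under Assumption~\ref{as:inv} and outside the critical case, the worst-case tail of the impulse response energy has order $(\log y)^{-\lfloor r/(2\sigma)\rfloor}$.
The exact tail in the critical case and for singular state matrices remains open, as does the exact computation of $\sigma$ in general.

\begin{thebibliography}{99}

\bibitem{HOH}
Y.~Hosoe, T.~Okamoto and T.~Hagiwara, ``$H_2$ performance analysis and synthesis for discrete-time linear systems with dynamics determined by an i.i.d.\ process,'' arXiv preprint, Sep.\ 2022.

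\bibitem{Koning}
W.~L. De~Koning, ``Compensatability and optimal compensation of systems with white parameters,'' {\it IEEE Trans.\ Automat.\ Control}, vol.~37, 1992.

\bibitem{HH22}
Y.~Hosoe and T.~Hagiwara, ``On second-moment stability of discrete-time linear systems with general stochastic dynamics,'' {\it IEEE Trans.\ Automat.\ Control}, vol.~67, 2022.

\bibitem{Ogura}
M.~Ogura and C.~F. Martin, ``A limit formula for joint spectral radius with $p$-radius of probability distributions,'' arXiv:1401.3026, 2014.

\bibitem{Chitour}
Y.~Chitour, G.~Mazanti and M.~Sigalotti, ``On the gap between deterministic and probabilistic joint spectral radii for discrete-time linear systems,'' arXiv:1812.08399, 2018.

\bibitem{SSS}
J.~P. Schmidt, A.~Siegel and A.~Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' {\it SIAM J.\ Discrete Math.}, vol.~8, 1995.

\bibitem{BGP}
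I.~Benjamini, O.~Gurel-Gurevich and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.

\bibitem{PYY}
R.~Peled, A.~Yadin and A.~Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,'' {\it Random Structures Algorithms}, vol.~38, 2011.

\bibitem{Flaminio}
L.~Flaminio, ``Mixing $k$-fold independent processes of zero entropy,'' {\it Proc.\ Amer.\ Math.\ Soc.}, vol.~118, 1993.

\bibitem{BP}
R.~C. Bradley and A.~R. Pruss, ``A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem,'' {\it Stochastic Process.\ Appl.}, vol.~119, 2009.

\bibitem{BKR}
I.~Benjamini, G.~Kozma and D.~Romik, ``Random walks with $k$-wise independent increments,'' {\it Electron.\ Commun.\ Probab.}, vol.~11, 2006.

\bibitem{BW}
M.~A. Berger and Y.~Wang, ``Bounded semigroups of matrices,'' {\it Linear Algebra Appl.}, vol.~166, 1992.

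\bibitem{BL}
P.~Bougerol and J.~Lacroix, {\it Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.

\bibitem{AGM}
N.~Alon, O.~Goldreich and Y.~Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' {\it Inform.\ Process.\ Lett.}, vol.~88, 2003.

\bibitem{Borel}
A.~Borel, {\it Linear Algebraic Groups}, 2nd ed. Springer, 1991.

\bibitem{CW}
A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in ${\bf R}^n$,'' {\it Math.\ Res.\ Lett.}, vol.~8, 2001.

\end{thebibliography}

\end{document}
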